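# Zero Variance or the Monte Carlo Rate: A Dichotomy for Sampled $\mathcal H_2$ Gradients of Small-Gain Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reduction, observer design and fixed-order control can be posed as minimizing the $\mathcal H_2$ norm of a large plant connected to a small parametrized system. In model reduction, a few samples of the plant's transfer function give the gradient exactly. In the other problems, the gradient can be estimated from random frequencies, at the price of noise. We determine when this noise can be removed. We consider stable interconnections of order $r$ that satisfy a strict small-gain condition and have no direct feedthrough from disturbance to error. The plant has order at most $n$ and is known only to be contractive, or only to be lossless. For each partial derivative of the cost, an explicit algebraic condition on the interconnection decides between two alternatives. If it holds, at most $6r$ samples give the derivative exactly, for every $n$. If it fails, then for small $\varepsilon$ and large $n$, worst-case accuracy $\varepsilon$ takes $\Theta(n)$ samples deterministically and $\Theta(\min\{n,\varepsilon^{-2}\})$ samples with randomization. These bounds allow adaptive sampling anywhere in the closed right half-plane. For lossless plants, the exact alternative includes all one-port loops and all loops that obey a fluctuation–dissipation relation.

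## 1 Introduction

Many design problems for a large-scale plant $H$ amount to minimizing

$$c(\mu)=\tfrac12\|G(\mu)\|_{\mathcal H_2}^2, \tag{1}$$

where $G(\mu)$ is an interconnection of $H$ with a low-order system that depends on a parameter $\mu$. When Gramians are too expensive, one would like to obtain $\nabla c$ from a few evaluations of $H(s)$.

Den Boef, Maubach, Schilders and van de Wouw [1] do so by Monte Carlo integration over frequency and use the estimate in a stochastic gradient method, SH2OPT. When designing the sampling density, they observe that zero variance is attainable for a scalar integrand of one sign, but that the required density presupposes the gradient. This suggests a question about the interconnection itself: can a rule that does not know the plant have zero variance, with a number of samples independent of the plant order?

Some positive cases are known. In model reduction, the gradient depends only on Hermite data at the mirror images of the reduced poles [2,3]. Related interpolation conditions exist for weighted and structured reduction [4,5]. For loops with one time delay, Walton and Marshall [6] evaluate quadratic costs by finitely many residues, and delay Lyapunov matrices also give gradients [7]. For an undamped structure with one viscous damper, Veselić [8] gives a closed form in terms of modal data. More general vibration problems are usually treated through approximations, such as interpolatory surrogates [9] or power-flow models [10]. To our knowledge, no necessary condition for exactness has been given, nor a lower bound for the remaining problems.

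Lower bounds for integration classically hide a perturbation between the sample points [11]. That argument does not apply directly here. A rational plant has no local perturbations, an exact sample depends on all its modes, and losslessness is a nonlinear constraint.

Our contributions, all under Assumption 1 below, are the following.

1. We give an algebraic condition under which a partial derivative of (1) is determined by at most $6r$ samples, where $r$ is the order of the small system. For a lossless one-port plant, $r$ samples give the cost and $2r$ give the whole gradient. This extends the residue method of [6] from a delay to arbitrary lossless plants and, under a fluctuation–dissipation relation, to several ports.
2. We prove that the condition is necessary. When it fails, plants of order $O(N)$ force a constant error on every deterministic rule with $N$ samples. They force an error of order $N^{-1/2}$ on every randomized rule.
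3. Consequently no intermediate rate exists. Whenever exact evaluation from a bounded number of samples is impossible, the estimator of [1] with a Cauchy density is minimax optimal up to a constant, for $N$ below a fixed fraction of the plant order.

Section 2 formulates the problem. Section 3 treats exact gradients and Section 4 states the lower bounds. Section 5 describes the exact algorithm, Section 6 gives examples, and Section 7 concludes. The lower bounds are proved in the Appendix.

*Notation.* We write $X^*$ for the conjugate transpose and $F^\sim(s)=F(-s)^{\mathrm T}$. For real-rational $F$, these agree on the imaginary axis. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The open right half-plane is $\mathbb C_+$. The mean over the unit circle in the variable $z$ is $\langle\cdot\rangle_z$. A dot denotes $\partial/\partial\mu_j$ for a fixed index $j$.

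## 2 Problem formulation

Let $H$ be an $\ell\times m$ plant and let

$$G(\mu)=M_{11}+M_{12}\,H(I-M_{22}H)^{-1}M_{21},\qquad M_{ik}=C_i(sI-A)^{-1}B_k+D_{ik}. \tag{2}$$

The known system $M(\mu)$ contains the controller, observer or reduced model, and all weights. Its matrices are real and continuously differentiable on an open parameter set, and $A$ is $r\times r$.

**Assumption 1.** For every $\mu$, the matrix $A$ is Hurwitz and $\|M_{22}\|_{\mathcal H_\infty}<1$. Moreover $D_{11}\equiv0$, and either $D_{12}\equiv0$ or $D_{21}\equiv0$.

**Definition 1.** The *contractive class* $\mathcal B_n$ consists of the stable, proper, real-rational $H$ with McMillan degree at most $n$ and $\|H\|_{\mathcal H_\infty}\le1$. For $\ell=m$, the *lossless class* $\mathcal L_n\subset\mathcal B_n$ consists of those for which $H(i\omega)$ is unitary at every frequency.

After scaling, $\mathcal B_n$ describes plants with a known gain bound. In wave variables, the two classes describe passive and undamped plants, respectively (Section 6.2). Assumption 1 makes $G(\mu)$ stable and strictly proper for all of them.

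Fix $\mu$, $j$ and one of the two classes. The quantity to be computed is

$$g(H):=\frac{\partial c}{\partial\mu_j}=\frac1{2\pi}\int_{\mathbb R}f(\omega,H(i\omega))\,d\omega, \tag{3}$$

where

$$f(\omega,X)=\frac12\frac{\partial}{\partial\mu_j}\big\|M_{11}+M_{12}TM_{21}\big\|_F^2,\qquad T=X(I-M_{22}X)^{-1},$$

and $M$ is evaluated at $i\omega$. By Assumption 1, $(1+\omega^2)f$ is bounded uniformly over $\omega$ and $\|X\|\le1$, locally uniformly in $\mu$. This justifies differentiation under the integral.

**Definition 2.** A *sampling rule* knows $M$, the class and $n$. It successively selects at most $N$ points of the closed right half-plane, each depending on the earlier answers. The $k$-th selection of a point $s$ returns the exact matrix $H^{(k-1)}(s)$. The rule then outputs an estimate $\hat g$. A randomized rule also uses a random seed, and all maps are Borel measurable. We set

$$e_{\rm det}(N,n)=\inf\sup_H|\hat g-g(H)|,\qquad e_{\rm ran}(N,n)=\inf\sup_H\big(\mathbb E|\hat g-g(H)|^2\big)^{1/2},$$

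with suprema over the class and infima over deterministic and randomized rules, respectively.

The estimator of [1] is such a rule. With the density $p(\omega)=1/(\pi(1+\omega^2))$, it averages $N$ independent, unbiased and uniformly bounded terms $f/(2\pi p)$. Hence

$$e_{\rm ran}(N,n)\le\bar\kappa\,N^{-1/2}, \tag{4}$$

with $\bar\kappa$ independent of $N$ and $n$. We study the following question.

*For which interconnections can the rate (4) be improved uniformly in the plant order, and for which can the error be made zero?*

## 3 Exact gradients from finitely many samples

### 3.1 Splitting the integrand

Define

$$Q=M_{12}^\sim M_{12},\quad W=M_{21}M_{21}^\sim,\quad \Delta_1=I-M_{22}^\sim M_{22},\quad \Delta_2=I-M_{22}M_{22}^\sim .$$

On the imaginary axis, $Q$ is the output weight seen by the plant and $W$ is the disturbance spectrum it receives. The positive definite matrices $\Delta_1,\Delta_2$ measure the dissipation in $M_{22}$.

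For the contractive class, put $\tau_1=\tau_2=0$. For the lossless class, put

$$\tau_1=\tfrac1m\operatorname{tr}(\Delta_1^{-1}Q),\qquad\tau_2=\tfrac1m\operatorname{tr}(\Delta_2^{-1}W).$$

In both cases let $Q^\circ=Q-\tau_1\Delta_1$ and $W^\circ=W-\tau_2\Delta_2$.

**Definition 3.** *Condition (Z)* holds at $(\mu,j)$ if, at every real frequency,

$$\frac{\partial}{\partial\mu_j}\big(Q^\circ\otimes W^\circ\big)=0\qquad\text{and}\qquad Q^\circ\otimes W^\circ\otimes\dot M_{22}=0. \tag{Z}$$

There are two basic ways to satisfy (Z). The parameter may leave $Q$, $W$ and $M_{22}$ unchanged, as in model reduction. Alternatively, for lossless plants, $W^\circ$ or $Q^\circ$ may vanish identically.

The identity $W=\tau_2\Delta_2$ says that the disturbance spectrum is a scalar multiple of the dissipation. It is a fluctuation–dissipation relation [12,13] with a frequency-dependent temperature, and $Q=\tau_1\Delta_1$ is its dual. Both hold automatically when $m=1$.

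**Lemma 1.** *Let $X$ be a contraction, and let it be unitary in the lossless case. On the imaginary axis,*

$$\|M_{11}+M_{12}TM_{21}\|_F^2=h+2\operatorname{Re}\operatorname{tr}(\Lambda T)+\operatorname{tr}(Q^\circ TW^\circ T^*), \tag{5}$$

*where*

$$h=\operatorname{tr}(M_{11}^\sim M_{11})+\tau_1\operatorname{tr}W+\tau_2\operatorname{tr}Q^\circ,$$

$$\Lambda=M_{21}M_{11}^\sim M_{12}+\tau_1WM_{22}+\tau_2M_{22}Q-\tau_1\tau_2M_{22}\Delta_1 .$$

**Proof.** For $\tau_1=\tau_2=0$, expand the square. If $X$ is unitary, then $T=X(I+M_{22}T)=(I+TM_{22})X$ gives

$$T^*\Delta_1T=I+M_{22}T+T^*M_{22}^*,\qquad T\Delta_2T^*=I+TM_{22}+M_{22}^*T^*.$$

Insert these identities in

$$\operatorname{tr}(QTWT^*)=\tau_1\operatorname{tr}(WT^*\Delta_1T)+\tau_2\operatorname{tr}(Q^\circ T\Delta_2T^*)+\operatorname{tr}(Q^\circ TW^\circ T^*).\qquad\blacksquare$$

Since $\dot T=T\dot M_{22}T$, differentiating (5) yields

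$$2f=\dot h+2\operatorname{Re}\operatorname{tr}\big(\dot\Lambda T+\Lambda T\dot M_{22}T\big)+q, \tag{6}$$

$$q=\operatorname{tr}\big(\dot Q^\circ TW^\circ T^*+Q^\circ T\dot W^\circ T^*\big)+2\operatorname{Re}\operatorname{tr}\big(Q^\circ T\dot M_{22}TW^\circ T^*\big).$$

The two terms of $q$ are real-linear functions of the two tensors in (Z). Thus (Z) implies $q=0$.

### 3.2 The sample points

Let $\rho(s)=\det(sI-A)$ and $\eta(s)=\rho(s)\rho(-s)\det\Delta_1(s)$. Call a function *regular* if it is a matrix polynomial in $s$, with coefficients continuously differentiable in $\mu$, divided by a power of $\rho(s)$. Regular functions and their parameter derivatives are analytic on the closed right half-plane.

**Lemma 2.** *The function $\eta$ is a polynomial with exactly $r$ zeros in $\mathbb C_+$ and none on the imaginary axis. The product $\beta\Lambda$ is regular for*

- *(a) $\beta(s)=\rho(-s)$ in the contractive case;*
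- *(b) $\beta(s)=\eta(s)^2\rho(-s)$ in the lossless case;*
- *(c) $\beta=\eta$ in the lossless case, if $Q^\circ\equiv0$ or $W^\circ\equiv0$ in $(\mu,s)$.*

**Proof.** The system $\Delta_1$ has a block-triangular realization with diagonal blocks $A$ and $-A^{\mathrm T}$ and an invertible feedthrough. Hence $\eta$ is a polynomial of degree $2r$. It is even and has no imaginary zeros, which proves the first claim. Both $M$ and $\rho(-s)M^\sim$ are regular, which proves (a).

For the lossless case, put $\Xi=\Delta_1^{-1}M_{12}^\sim$ and $\Psi=(-sI-A^{\mathrm T})^{-1}(C_1^{\mathrm T}+C_2^{\mathrm T}M_{22}\Xi)$. Since $\Xi=M_{12}^\sim+M_{22}^\sim M_{22}\Xi$,

$$\begin{bmatrix}-sI-A^{\mathrm T}&-C_2^{\mathrm T}M_{22}\\-B_2^{\mathrm T}&I-D_{22}^{\mathrm T}M_{22}\end{bmatrix}\begin{bmatrix}\Psi\\\Xi\end{bmatrix}=\begin{bmatrix}C_1^{\mathrm T}\\D_{12}^{\mathrm T}\end{bmatrix}.$$

The coefficient matrix is regular and has determinant $\eta/\rho$. By Cramer's rule, $\eta\Psi$ and $\eta\Xi$ are regular. So is $\eta\tau_1=\operatorname{tr}(\eta\Xi M_{12})/m$.

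Transposing (2) exchanges $\tau_1$ and $\tau_2$, replaces $Q^\circ$ by $(W^\circ)^{\mathrm T}$, transposes $\Lambda$ and preserves $\eta$. Therefore $\eta\tau_2$ is also regular, and (b) follows from the formula for $\Lambda$.

If $Q^\circ\equiv0$, then $\Xi M_{12}=\tau_1I$ and the last two terms of $\Lambda$ cancel. Hence

$$\Lambda=M_{21}\big(M_{11}^\sim+M_{21}^\sim M_{22}\Xi\big)M_{12}=M_{21}\big(B_1^{\mathrm T}\Psi+D_{21}^{\mathrm T}M_{22}\Xi\big)M_{12},$$

so $\eta\Lambda$ is regular. The case $W^\circ\equiv0$ follows by transposition. $\blacksquare$

**Theorem 1.** *Let Assumption 1 and (Z) hold. For every plant in the class, with $T=H(I-M_{22}H)^{-1}$,*

$$g(H)=\frac1{4\pi}\int_{\mathbb R}\dot h(i\omega)\,d\omega-\sum_{s\in\mathbb C_+}\operatorname{Res}_s\operatorname{tr}\big(\dot\Lambda T+\Lambda T\dot M_{22}T\big). \tag{7}$$

*This value is determined by at most $2r$ samples in the contractive case and $6r$ in the lossless case. The sample points depend only on $M(\mu)$.*

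*In case (c) of Lemma 2, which includes every lossless one-port problem,*

$$c(\mu)=\frac1{4\pi}\int_{\mathbb R}h(i\omega)\,d\omega-\sum_{s\in\mathbb C_+}\operatorname{Res}_s\operatorname{tr}(\Lambda T). \tag{8}$$

*In that case $r$ samples determine $c(\mu)$ and $2r$ determine all of $\nabla c(\mu)$. They are taken at the zeros of $\eta$ in $\mathbb C_+$.*

**Proof.** The function $T$ is bounded and analytic on the closed right half-plane. By Assumption 1, $h$, $\Lambda$ and their parameter derivatives are $O(s^{-2})$ at infinity. Integrate (6) with $q=0$. Conjugate symmetry allows the real part to be dropped, and closing the contour to the right gives (7). The same argument applied to (5) gives (8).

Both $\beta\Lambda$ and $\beta^2\dot\Lambda=\beta\,\partial_{\mu_j}(\beta\Lambda)-\dot\beta\,\beta\Lambda$ are analytic in $\mathbb C_+$. At a zero of $\beta^2$ of multiplicity $k$, the residue in (7) therefore involves only $H,\dots,H^{(k-1)}$. In cases (a), (b) and (c), the polynomial $\beta^2$ has $2r$, $6r$ and $2r$ zeros in $\mathbb C_+$. For (8), use $\beta$ in place of $\beta^2$. $\blacksquare$

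In case (c), any lossless reduced plant that matches the $2r$ samples has the same cost and gradient at $\mu$ as the full plant. In particular, $\mu$ is stationary for one if and only if it is stationary for the other. For controller design, the zeros of $\eta$ thus play the role that the mirrored reduced poles play in [2,3].

## 4 Lower bounds

The main result is a quantitative converse of Theorem 1.

**Theorem 2.** *Let Assumption 1 hold and let (Z) fail. There are constants $\kappa>0$ and $n_0$, depending only on the class, $M(\mu)$ and $\dot M(\mu)$, such that for all $N\ge1$ and $n\ge n_0N$,*

$$e_{\rm det}(N,n)\ge\kappa,\qquad e_{\rm ran}(N,n)\ge\kappa\,N^{-1/2}.$$

**Proof.** See the Appendix.

**Corollary 1 (dichotomy).** *Under Assumption 1, for either class, exactly one of the following holds.*

1. *Condition (Z) holds, and $e_{\rm det}(6r,n)=0$ for all $n$.*
2. *Condition (Z) fails. For $0<\varepsilon<\kappa$ and $n\ge n_0$, the least number of samples that achieves error $\varepsilon$ is $\Theta(n)$ for deterministic rules and $\Theta(\min\{n,\varepsilon^{-2}\})$ for randomized rules. The implied constants do not depend on $n$ or $\varepsilon$.*

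**Proof.** The first case is Theorem 1. In the second, Theorem 2 forces $N>n/n_0$ for deterministic rules. For randomized rules it forces $N>n/n_0$ or $N\ge\kappa^2/\varepsilon^2$.

Conversely, the entries of the difference of two plants have degree at most $2n$. So $2n+1$ samples identify the plant. Together with (4), this gives the upper bounds. $\blacksquare$

The obstruction can affect the optimization itself, even with one convex parameter.

**Corollary 2.** *Let $H\in\mathcal B_n$ be scalar and let $G(\mu)=\frac1{s+1}\begin{bmatrix}(1-\mu)H&-\mu\end{bmatrix}$, the error of a static estimator. There are constants $\kappa>0$ and $n_0$ such that, for $n\ge n_0N$, the worst-case excess cost of a parameter chosen from $N$ samples is at least $\kappa^2/16$ for deterministic rules. For randomized rules, the worst-case expected excess is at least $\kappa^2/(16N)$, and $1/(8N)$ is attainable.*

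**Proof.** Put $\alpha=\|H/(s+1)\|_{\mathcal H_2}^2\in[0,\frac12]$. The minimizer is $\mu_*=2\alpha/(2\alpha+1)\in[0,\frac12]$, and

$$c(\mu)-c(\mu_*)=\tfrac12(\alpha+\tfrac12)(\mu-\mu_*)^2.$$

Clip an output $\hat\mu$ to $[0,\frac12]$ and set $\hat\alpha=\hat\mu/(2-2\hat\mu)$. Then $|\hat\alpha-\alpha|\le2|\hat\mu-\mu_*|$, so the excess cost is at least $(\hat\alpha-\alpha)^2/16$. At $\mu=0$ we have $g=-\alpha$, and (Z) fails because $Q=(1-\mu)^2/(1-s^2)$ and $W=1$. Theorem 2 gives the lower bounds.

For the upper bound, estimate $\alpha$ by averaging $\frac12|H(i\omega)|^2$ over Cauchy samples, with variance at most $1/(16N)$. The choice $\hat\mu=2\hat\alpha/(2\hat\alpha+1)$ has excess cost at most $2(\hat\alpha-\alpha)^2$. $\blacksquare$

## 5 Algorithmic implementation

Condition (Z) is an identity between rational functions built from $M$ and $\dot M$. It can be tested without accessing the plant.

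**Algorithm 1** (gradient at $\mu$).

1. Test (Z) for each component $j$.
2. Find the zeros in $\mathbb C_+$ of the polynomial $\beta$ from Lemma 2.
3. Sample $H$ there, with the multiplicities of $\beta^2$.
4. Evaluate (7) for the components that satisfy (Z).
5. Estimate the other components from Cauchy-distributed frequencies, as in [1].

Step 2 needs only the eigenvalues of $A$ and of a $2r\times2r$ Hamiltonian matrix. The integral in (7) does not involve the plant. For a sparse realization of $H$, all derivatives at one point share one factorization. In case (c), the whole gradient therefore needs at most $r$ large factorizations.

## 6 Examples

### 6.1 Model reduction, observers and feedback

In this subsection the plant is contractive and $w\neq0$ is a fixed, stable, strictly proper scalar filter.

For weighted model reduction, $G=w(H-\widehat H(\mu))$. Only $M_{11}$ depends on $\mu$, so (Z) holds. This is the familiar interpolatory case.

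For an observer, let $H=[H_z;H_y]$ and let $K_u,K_y$ be stable and strictly proper. With process noise $d$, known input $u$ and sensor noise $v$, the error is

$$(H_z-K_yH_y)\,w\,(d+u)-K_uu-K_yv .$$

Here $M_{22}=0$, $W=2ww^\sim$ and $M_{12}=[1,\,-K_y]$. Condition (Z) holds exactly when $\dot K_y\equiv0$. Parameters that act only on the known input have exact derivatives. Every parameter that changes the measurement channel falls under Theorem 2.

For feedback, suppose that none of $M_{12}$, $M_{21}$, $\dot M_{22}$ is identically zero. By analyticity they are simultaneously nonzero at some frequency, so (Z) fails.

### 6.2 Vibration control of an undamped structure

Let $P$ be the positive real transfer matrix from forces $u$ to collocated velocities $y$. Then $H=(I-P)(I+P)^{-1}$ is contractive, and it is lossless if the structure is undamped. Consider

$$u=-K(\mu)y+Ld,\qquad z=Ry .$$

Assume that $K,L,R$ are stable and proper, that $L$ or $R$ is strictly proper, and that $K+K^*$ is uniformly positive definite on the axis. The wave variables $u\pm y$ give (2) with

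$$M=\begin{bmatrix}R(I+K)^{-1}L&-R(I+K)^{-1}\\2(I+K)^{-1}L&-(I+K)^{-1}(I-K)\end{bmatrix},$$

and Assumption 1 holds. For the lossless class, $W^\circ=0$ means that $LL^*$ is a scalar multiple of $K+K^*$. Likewise, $Q^\circ=0$ means that $R^*R$ is such a multiple.

*One port.* Take $K=\mu_1+\mu_2/(s+1)$ with $\mu_1>0$ and $\mu_1+\mu_2>0$, and take $L=1$, $R=1/(s+1)$. For an undamped structure of any order,

$$c(\mu)=\frac{1}{4\mu_1\sigma}\,\frac{P(\sigma)}{1+K(\sigma)P(\sigma)},\qquad\sigma=\sqrt{1+\mu_2/\mu_1}.$$

To check this directly, put $Y=P/(1+KP)$. On the axis,

$$|RY|^2=|R|^2\,\frac{\operatorname{Re}Y}{\operatorname{Re}K}=\frac{\operatorname{Re}Y}{\mu_1(\sigma^2+\omega^2)},$$

and Poisson's formula applies. Thus $P(\sigma)$ and $P'(\sigma)$ give the exact gradient. If the structure is only known to be passive, the same loop falls under Theorem 2.

*Two ports.* Take $K=\operatorname{diag}(\mu_1,\mu_2)$ with positive gains, $L=I$ and $R=I/(s+1)$, for an undamped structure. At $\mu_1=\mu_2$, both $Q^\circ$ and $W^\circ$ vanish. Hence (Z) holds for both partial derivatives, and the gradient is exact. At $\mu_1\ne\mu_2$, all of $Q^\circ$, $W^\circ$, $\dot M_{22}$ are nonzero. Each partial derivative then needs $\Theta(\min\{n,\varepsilon^{-2}\})$ randomized samples.

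## 7 Concluding remarks

Under Assumption 1, the interconnection decides whether gradient noise can be removed for contractive or lossless plants. Either a residue formula removes it with $O(r)$ samples, or the Monte Carlo rate is optimal until the number of samples is comparable to the plant order.

The lower bounds concern the worst case over a class, with access to transfer-function samples only. They do not exclude faster methods that use a known damping margin or the state vector. Assumption 1 also excludes loops that are stable for a particular plant but violate the strict small-gain condition. Classifying those loops, and analysing the numerical conditioning of (7), are left open.

## Appendix: Proof of Theorem 2

We need two auxiliary results. The first concerns adaptive linear measurements. Conditioning on their affine fibres is a standard device, used for instance in [14,15], and [15] bounds the error of estimating a norm in this way. Our integration by parts is in the spirit of the van Trees inequality [16].

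**Lemma 3.** *Let $d$ be even and let $J\in C^2([-1,1]^d)$ satisfy $\nabla^2J\succeq(\gamma/d)I$, with $\gamma>0$. Suppose that $J(x)$ is estimated from at most $d/2$ adaptively chosen real linear measurements of $x$. The worst-case error of a deterministic rule is at least $\gamma/8$. The worst-case root mean square error of a randomized rule is at least $\gamma/(400\sqrt d)$.*

**Proof.** Run a deterministic rule at $x=0$. It gives the same output on a subspace of dimension at least $d/2$. A vertex $x$ of the intersection of this subspace with the cube has at least $d/2$ coordinates equal to $\pm1$. Therefore

$$J(x)+J(-x)-2J(0)\ge\gamma\|x\|^2/d\ge\gamma/2,$$

which proves the first claim.

For the second claim, draw $x$ from the density $\psi=e^{-V}\propto\prod_k\cos^4(\pi x_k/2)$ on the cube. Extended by zero, $\psi$ is of class $C^3$. The Hessian of $V$ is diagonal and positive, and direct integration gives

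$$\mathbb E(\partial_kV)^2=\mathbb E\,\partial_k^2V=\iota:=4\pi^2/3 .$$

After fixing the seed, it suffices to bound the mean square error of a deterministic rule under this prior.

By Gram–Schmidt, and by adding measurements if necessary, we may assume exactly $d/2$ orthonormal measurements, with answer vector $y$. Successive applications of Fubini's theorem show that, given $y$, the density of $x$ is proportional to $\psi$ on an affine subspace of dimension $d/2$. Put

$$\bar x=\mathbb E[x\mid y],\qquad\xi=x-\bar x,\qquad Z=\xi\cdot\nabla V-d/2 .$$

The vector field $\xi$ is tangent to that subspace, has divergence $d/2$ there, and satisfies $|\xi_k|\le2$. Whenever $\varphi\psi$ extended by zero is $C^1$, the divergence theorem gives

$$\mathbb E[\varphi Z\mid y]=\mathbb E[\xi\cdot\nabla\varphi\mid y].$$

We apply this three times.

- With $\varphi=1$, we get $\mathbb E[Z\mid y]=0$. Hence $d/2=\mathbb E\,\xi\cdot\nabla V\le(\iota d\,\mathbb E\|\xi\|^2)^{1/2}$, so $\mathbb E\|\xi\|^2\ge d/(4\iota)\ge d/53$.
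- With $\varphi=Z$, we get $\mathbb EZ^2=d/2+\mathbb E\,\xi^{\mathrm T}\nabla^2V\xi\le(\frac12+4\iota)d\le54d$.
- With $\varphi=J$, and using $\mathbb E[\xi\mid y]=0$, every estimate $\hat J(y)$ of finite risk satisfies

$$\mathbb E[(J-\hat J)Z]=\mathbb E\,\xi\cdot\big(\nabla J(x)-\nabla J(\bar x)\big)\ge\frac\gamma d\,\mathbb E\|\xi\|^2\ge\frac\gamma{53}.$$

Cauchy–Schwarz and $53\sqrt{54}<400$ complete the proof. $\blacksquare$

**Lemma 4.** *For every unitary matrix $U$ there is a real-rational $\Gamma(z)$, analytic on the closed unit disc and unitary on the circle, with $\Gamma(i)=U$.*

**Proof.** The real and imaginary parts of the symmetric unitary matrix $U^{\mathrm T}U$ are commuting real symmetric matrices. Hence $U^{\mathrm T}U=O_2^{\mathrm T}D^2O_2$, with $O_2$ real orthogonal and $D$ diagonal unitary. The matrix $O_1=UO_2^{\mathrm T}D^{-1}$ is unitary and satisfies $O_1^{\mathrm T}O_1=I$, so it is real. Thus $U=O_1DO_2$.

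Each diagonal entry of $D$ is $\pm1$, or is the value at $z=i$ of $\pm(z-a)/(1-az)$ for some $a\in(-1,1)$. Replace the entries by these functions. $\blacksquare$

The proof of Theorem 2 has four steps:

1. At a frequency where (Z) fails, we find a family of matrices along which the circle mean of $f$ has nonzero second derivative.
2. We extend this family to all frequencies, with real coefficients.
3. We obtain a $d$-parameter family of plants of order $O(d)$ on which $g$ or $-g$ is strongly convex.
4. We show that each sample reveals at most two linear measurements of the parameters, and apply Lemma 3.

### Step 1: Curvature at one frequency

By continuity and conjugate symmetry, (Z) fails at some $\omega_0>0$. In this step all matrices are evaluated at $i\omega_0$. Put $S=M_{22}$ and consider the standard matrix Möbius map

$$\mathcal M_S(Y)=\Delta_1^{-1/2}(Y+S^*)(I+SY)^{-1}\Delta_2^{1/2}.$$

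For $X=\mathcal M_S(Y)$, multiplication shows that

$$I-X^*X=\Delta_2^{1/2}(I+Y^*S^*)^{-1}(I-Y^*Y)(I+SY)^{-1}\Delta_2^{1/2},$$

$$T=\Delta_1^{-1/2}(Y+S^*)\Delta_2^{-1/2}.$$

In particular, $\mathcal M_S$ preserves contractions and unitaries. Define

$$Q_0=\Delta_1^{-1/2}Q^\circ\Delta_1^{-1/2},\qquad Q_1=\Delta_1^{-1/2}\dot Q^\circ\Delta_1^{-1/2},\qquad E=\Delta_2^{-1/2}\dot M_{22}\Delta_1^{-1/2},$$

and define $W_0,W_1$ in the same way from $W^\circ,\dot W^\circ$ and $\Delta_2$. Condition (Z) at $\omega_0$ is equivalent to

$$Q_0\otimes W_0\otimes E=0,\qquad Q_1\otimes W_0+Q_0\otimes W_1=0. \tag{9}$$

By (6), for contractive $Y$ (unitary $Y$ in the lossless case),

$$2f(\omega_0,\mathcal M_S(Y))=\operatorname{Re}\Pi(Y)+q_2(Y)+2\operatorname{Re}\operatorname{tr}(Q_0YEYW_0Y^*). \tag{10}$$

Here $\Pi$ is a holomorphic polynomial in the entries of $Y$, and $q_2$ is the Hermitian form

$$q_2(Y)=\operatorname{tr}(Q_1YW_0Y^*+Q_0YW_1Y^*)+2\operatorname{Re}\operatorname{tr}\big(Q_0(S^*EY+YES^*)W_0Y^*\big).$$

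The last term of $q_2$ vanishes if the first identity in (9) holds.

We use the following test families $Y(\lambda,e)$.

- *Contractive case:* $Y=V_0+eV_1$, with $\|V_0\|,\|V_1\|\le\frac14$.
- *Lossless case:* $Y=\lambda^2V_0+\theta V_1$, where $\theta=(\lambda^2+e)/(1+e)$, $V_1=Uaa^*$ and $V_0=U-V_1$. Here $U$ is unitary and $a$ is a unit vector.

For $|\lambda|=1$ and real $|t|<1$, the matrix $Y(\lambda,t\lambda)$ is contractive in the first case and unitary in the second. Set

$$\Phi(t)=\big\langle2f\big(\omega_0,\mathcal M_S(Y(\lambda,t\lambda))\big)\big\rangle_\lambda .$$

By the mean value property, $\Pi$ contributes only the constant $\operatorname{Re}\Pi(Y(0,0))$.

*We claim that $\Phi''(0)\neq0$ for some test family.* Suppose otherwise. We derive (9), which is a contradiction.

*Contractive case.* From (10),

$$\tfrac12\Phi''(0)=q_2(V_1)+2\operatorname{Re}\operatorname{tr}\big(Q_0(V_0EV_1+V_1EV_0)W_0V_1^*\big).$$

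Taking $V_0=0$ gives $q_2\equiv0$. Replacing $V_0$ by $iV_0$ and polarizing in $V_1$ then gives $Q_0(V_0EV_1+V_1EV_0)W_0=0$. By homogeneity this holds for all $V_0,V_1$.

Choose $V_0=V_1=uv^*$. Then $(v^*Eu)(Q_0u)(v^*W_0)=0$ for all $u,v$. A product of nonzero polynomials is nonzero, so one of $E,Q_0,W_0$ vanishes. This is the first identity in (9). Polarizing $q_2\equiv0$ now gives $Q_1YW_0+Q_0YW_1=0$ for all $Y$, which is the second.

*Lossless case.* Here $m\ge2$, since (Z) always holds for $m=1$. With $e=t\lambda$,

$$\theta=t\lambda+(1-t^2)\lambda^2-t(1-t^2)\lambda^3+t^2(1-t^2)\lambda^4+\cdots .$$

Use $|\theta|=1$ and $\langle\theta\rangle_\lambda=0$. The only means in (10) that depend on $t$ are the following and their conjugates:

$$\langle\theta\bar\lambda^2\rangle_\lambda=1-t^2,\qquad\langle\lambda^4\bar\theta\rangle_\lambda=t^2(1-t^2),\qquad\langle\theta^2\bar\lambda^2\rangle_\lambda=t^2.$$

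Write $q_2(\cdot,\cdot)$ for the polarization of $q_2$, linear in its first argument. Then $\Phi''(0)=4\operatorname{Re}(-k_0+k_1+k_2)$, where

$$k_0=q_2(V_1,V_0),\qquad k_1=\operatorname{tr}(Q_0V_0EV_0W_0V_1^*),\qquad k_2=\operatorname{tr}(Q_0V_1EV_1W_0V_0^*).$$

The pair $(e^{i\phi_0}V_0,e^{i\phi_1}V_1)$ is again admissible. This substitution multiplies $k_0,k_1,k_2$ by $e^{i(\phi_1-\phi_0)}$, $e^{i(2\phi_0-\phi_1)}$ and $e^{i(2\phi_1-\phi_0)}$. These characters and their conjugates are distinct, so $k_0=k_1=0$ for all $U$ and $a$.

First consider $k_1$. For unit vectors $a,b$, put $a'=(I-aa^*)W_0a$ and $b'=(I-bb^*)Q_0b$. If $Ua=b$, then $k_1=b'^*UEUa'$. When $a'$ and $b'$ are nonzero, we can also require $Ua'/\|a'\|=b'/\|b'\|$, which gives $k_1=a'^*Eb'$. Thus $a'^*Eb'=0$ for all $a,b$.

The Hermitian matrix $W_0$ is traceless. If it is nonzero, every vector $u$ of an orthonormal eigenbasis has a partner $v$ with a different eigenvalue. For $a=(u\pm v)/\sqrt2$, the vector $a'$ is a nonzero multiple of $u\mp v$. Hence the vectors $a'$ span $\mathbb C^m$. The same holds for the $b'$ if $Q_0\ne0$. So one of $E,Q_0,W_0$ vanishes, which is the first identity in (9).

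Next, $k_0=0$ says that $q_2(U)$ is unchanged when $U$ is multiplied on the right by $I+(e^{i\phi}-1)aa^*$. These matrices generate the unitary group. Therefore

$$q_2(U)=\operatorname{tr}(Q_1UW_0U^*+Q_0UW_1U^*)$$

is constant on that group.

Differentiating the identity $\operatorname{tr}(\Delta_1^{-1}Q^\circ)=0$ shows that $\operatorname{tr}Q_1=0$ if $E=0$ or $Q_0=0$. Similarly, $\operatorname{tr}W_1=0$ if $E=0$ or $W_0=0$. In each of the three cases, $Q_1\otimes W_0+Q_0\otimes W_1$ is therefore a sum of products of traceless matrices. Averaging over $U$ shows that the constant is zero.

Unitary conjugation acts irreducibly on the complex traceless matrices. By Burnside's theorem, the conjugations span all linear maps on that space. Hence $Q_1\otimes W_0+Q_0\otimes W_1=0$, and the claim is proved.

### Step 2: Extension to all frequencies

Fix a test family with $\Phi''(0)\ne0$. Use the variable $z=(s-\omega_0)/(s+\omega_0)$, in which $s=i\omega_0$ becomes $z=i$. Take a singular value decomposition $S=U_2\Sigma U_1^*$, so that

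$$\mathcal M_S(Y)=U_1\mathcal M_\Sigma(U_1^*YU_2)U_2^* .$$

We choose a function $\mathsf Y(z,\lambda,e)$ with real coefficients that equals $U_1^*Y(\lambda,e)U_2$ at $z=i$.

- In the contractive case, replace each $V_k'=U_1^*V_kU_2$ by $\operatorname{Re}V_k'+z\operatorname{Im}V_k'$, with entrywise real and imaginary parts. Then $\|\mathsf Y\|\le1$ for $|z|,|e|\le1$.
- In the lossless case, $U_1^*YU_2=U_3\operatorname{diag}(\theta,\lambda^2,\dots,\lambda^2)U_4$ with constant unitaries $U_3,U_4$. Replace these two matrices by the functions from Lemma 4.

Let $\Gamma_1,\Gamma_2$ be given by Lemma 4 for $U_1,U_2^*$, and put

$$\mathsf H(z,\lambda,e)=\Gamma_1(z)\,\mathcal M_\Sigma(\mathsf Y(z,\lambda,e))\,\Gamma_2(z).$$

This is a fixed rational function with real coefficients. Since $\|\Sigma\|<1$, it is analytic for $|z|,|\lambda|\le1$ and $|e|\le e_0$, for some $e_0\in(0,1)$. For $|z|=|\lambda|=1$ and real $|t|\le e_0$, the matrix $\mathsf H(z,\lambda,t\lambda)$ is contractive, and it is unitary in the lossless case.

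In the new variable, (3) reads $g(H)=\langle\tilde f(z,H(z))\rangle_z$, with $\tilde f=(\omega_0^2+\omega^2)f/(2\omega_0)$. By Assumption 1, $\tilde f$ is smooth on the whole circle, including $z=1$. Hence

$$F(z,\lambda,t)=\tilde f\big(z,\mathsf H(z,\lambda,t\lambda)\big)$$

is smooth. It satisfies $F(\bar z,\bar\lambda,t)=F(z,\lambda,t)$. Consequently the continuous function $z\mapsto\langle F_{tt}(z,\lambda,0)\rangle_\lambda$ equals $\omega_0\Phi''(0)/2\ne0$ at both $z=i$ and $z=-i$.

### Step 3: A strongly convex family of plants

Let $\phi(e^{i\vartheta})=\sin^{2l}\vartheta$. As $l$ grows, this window concentrates at $\pm i$. We can thus fix $l$ so that

$$b(z,\lambda)=\phi(z)^2F_{tt}(z,\lambda,0)$$

has nonzero mean $b_0$ on the torus. Replacing $g$ by $-g$ if necessary, assume $b_0>0$. Now fix

- a trigonometric polynomial $\tilde b(z,\lambda)$ with mean $b_0$ and $|b-\tilde b|\le b_0/4$, for instance a Fejér mean of $b$;
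- an integer $k$ larger than both $2l$ and the degree of $\tilde b$ in $z$;
- a number $\delta\in(0,e_0]$ such that $|F_{tt}(z,\lambda,t)-F_{tt}(z,\lambda,0)|\le b_0/4$ for $|t|\le\delta$.

None of these choices depends on $N$ or $n$.

Put $d=4N$, $L=2d+1$ and $\vartheta_\iota=2\pi\iota/L$ for integers $\iota$. Let

$$\mathcal F(\vartheta)=\frac1L\sum_{|h|<L}\Big(1-\frac{|h|}L\Big)e^{ih\vartheta}$$

be the normalized Fejér kernel. For $x\in\mathbb R^d$, define the real cosine polynomial

$$u_x(e^{i\vartheta})=\sum_{\iota=1}^dx_\iota\big(\mathcal F(\vartheta-\vartheta_\iota)+\mathcal F(\vartheta+\vartheta_\iota)\big),$$

of degree at most $2d$. The $L$ translates of $\mathcal F$ are nonnegative and sum to one. Also, $1-|h|/L>\frac12$ for $|h|\le d$. These facts and the discrete Parseval identity give

$$|u_x|\le\|x\|_\infty,\qquad\langle u_x^2\rangle_z\ge\frac{\|x\|^2}{2L}\ge\frac{\|x\|^2}{6d}. \tag{11}$$

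Set $\nu=k(4d+1)$. For $x\in[-1,1]^d$, define

$$\chi_x(z)=\delta\,\phi(z)\,u_x(z^k),\qquad e_x(z)=z^\nu\chi_x(z),\qquad H_x(z)=\mathsf H\big(z,z^\nu,e_x(z)\big).$$

The Laurent polynomial $\chi_x$ has real coefficients and degree less than $\nu$. On the circle it is real and bounded by $\delta$. Hence $e_x$ is a real polynomial of degree less than $2\nu$, and $|e_x|\le e_0$ on the disc by the maximum principle.

By Step 2, $H_x$ is therefore stable and contractive, and it is lossless in the lossless case. Since $\mathsf H$ is a fixed rational function, the McMillan degree of $H_x$ is $O(\nu)$. It is thus at most $n_0N$ for a constant $n_0$.

Put $J(x)=g(H_x)=\langle F(z,z^\nu,\chi_x(z))\rangle_z$. As $\chi_x$ is linear in $x$,

$$v^{\mathrm T}\nabla^2J(x)\,v=\delta^2\big\langle F_{tt}(z,z^\nu,\chi_x)\,\phi^2\,u_v(z^k)^2\big\rangle_z\ge\delta^2\Big\langle\Big(\tilde b(z,z^\nu)-\frac{b_0}2\Big)u_v(z^k)^2\Big\rangle_z .$$

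The exponents in $u_v(z^k)^2$ are multiples of $k$ of modulus at most $4dk$. Those in $\tilde b(z,z^\nu)$ have the form $h_1+\nu h_2$ with $|h_1|<k$. Such an exponent is a multiple of $k$ only if $h_1=0$, and it then has modulus at most $4dk$ only if $h_2=0$. So only the mean of $\tilde b$ contributes, and (11) gives

$$v^{\mathrm T}\nabla^2J(x)\,v\ge\frac{\delta^2b_0}2\langle u_v^2\rangle_z\ge\frac\gamma d\|v\|^2,\qquad\gamma=\frac{\delta^2b_0}{12}.$$

### Step 4: Samples are linear measurements

By the chain rule, the derivatives of $H_x$ up to a given order at a point of the closed disc are known functions of the derivatives of $e_x$ up to that order at the same point. The polynomial $e_x$ is linear in $x$. Each new sample can therefore be simulated with one new complex linear measurement of $x$, that is, with two real ones.

A rule with $N$ samples thus yields a rule for $J$ with at most $2N=d/2$ adaptive linear measurements. For $n\ge n_0N$, Lemma 3 gives

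$$e_{\rm det}(N,n)\ge\frac\gamma8,\qquad e_{\rm ran}(N,n)\ge\frac{\gamma}{800\sqrt N}.$$

Theorem 2 follows with $\kappa=\gamma/800$. $\blacksquare$
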